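\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\ro}{\mathsf o}
\newcommand{\rr}{\mathsf r}

\title{Nearly Tight Bounds for Stable Line-search-free Stepsizes\\ in Distributed Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed adaptive Newton method (DAN) of Zhang, You and Ba\c{s}ar replaces the line search by Polyak's stepsize. Its damped phase lasts $O(\chi)$ iterations, where $\chi=L\|\nabla f(x_0)\|/\mu^2$, the objective is $\mu$-strongly convex, and its Hessian is $L$-Lipschitz. This paper asks how much a different stepsize can shorten that phase. We consider all deterministic rules that select a stepsize in $[0,1]$ along the exact Newton direction from local information at the current and past iterates. We call a rule \emph{stable} if the optimality gap and the gradient norm never simultaneously exceed a fixed multiple of their initial values. In high dimension, and up to powers of $\log\chi$, every stable rule needs
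\[
\min\{\kappa^2,\ \chi^{1/2}\kappa^{3/4},\ \chi^{7/8}\}
\]
iterations in the worst case merely to halve the gradient norm, where $\kappa\le\infty$ is the condition number. A closed-form stepsize that costs DAN no extra communication completes the damped phase within this bound, up to one logarithm.
\end{abstract}

\section{Introduction}\label{sec1}

Suppose that $n$ nodes of a network cooperate to solve
\begin{equation}\label{obj}
\operatorname*{minimize}_{x\in\R^p}\ f(x)\triangleq\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is known only to node $i$. A line search is expensive in this setting, since each trial value of $f$ involves the whole network. \citet{zyb} therefore built DAN from finite-time set-consensus and the explicit stepsize of \citet{pt}. DAN converges from every starting point, and it does so quadratically after a damped phase of about $2\chi$ iterations, where $\chi=L\|\nabla f(x_0)\|/\mu^2$. The quadratic phase takes only $O(\log\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$, so the damped phase dominates when the starting point is poor. Our goal is to find how short it can be made by changing the stepsize alone.

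Table~\ref{tab1} lists the bounds known to us. The damped step for self-concordant functions \citep{nn} gives $O(\chi^2)$ on this class. Path-following and cubic regularization do better \citep{dn,np}, but they leave the Newton direction. A bounded Hessian gives the classical linear rate with exponent of order $\kappa^{-2}$, see e.g.\ \citet{ss}. Faster stepsize schedules were found by \citet{h22,h24} under a different assumption, in which smoothness is measured in the local Hessian norm.

Less is known about lower bounds. \citet{ass} treat all deterministic second-order methods and obtain the exponent $2/7$ in $LD/\mu\le\chi$, where $D$ is the initial distance to the solution. Accelerated methods attain that exponent, so such a bound cannot reveal the cost of keeping the Newton direction. The slow examples of \citet{cgt} for Newton's method are nonconvex. The examples of \citet{jt} are convex, but they concern particular line searches and do not satisfy our assumptions.

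\begin{table}[t]
\centering\small
\caption{Length of the damped phase. Tildes hide logarithmic factors.}\label{tab1}
\begin{tabular}{lll}
\toprule
Literature & Iterations & Methods\\
\midrule
\citet{nn} & $O(\chi^2)$ & Explicit stepsize\\
\citet{pt}; DAN & $O(\chi)$ & Explicit stepsize\\
\citet{dn} & $\widetilde O(\chi)$ & Path-following\\
\citet{np} & $\widetilde O(\chi^{1/2})$ & Cubic regularization\\
\citet{ass} & $\Omega(\min\{\kappa^{1/2},(LD/\mu)^{2/7}\})$ & Deterministic second-order\\
\midrule
\textbf{Theorem \ref{theo1}} & $\widetilde O(\min\{\kappa^2,\chi^{1/2}\kappa^{3/4},\chi^{7/8}\})$ & Explicit stepsize\\
\textbf{Theorem \ref{theo2}} & $\widetilde\Omega(\min\{\kappa^2,\chi^{1/2}\kappa^{3/4},\chi^{7/8}\})$ & Every stable local rule\\
\bottomrule
\end{tabular}
\end{table}

In this work, we prove a lower bound for every deterministic rule that picks a stepsize in $[0,1]$ from local information at the iterates, provided that the rule is stable. The rule may remember its whole history, use derivatives of any order, and increase the objective. The dimension of the hard instance grows polynomially with $\chi$. An explicit stepsize shows that the bound is tight up to logarithms in each of its three regimes.

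Two obstacles arise that an example for one fixed rule would not meet. The first is that a rule may alternate between short and long steps. Long steps are unproductive only where the curvature along the gradient is large. Short steps follow the exact Newton flow, which an adversary can hardly disturb, and they soon leave such a region. The adversary must therefore rebuild the curvature many times, and we do this one dyadic level at a time. The second obstacle is that these changes must together form a convex function with Lipschitz Hessian. We arrange this by choosing the directions of motion so that the accumulated changes of slope stay small.

The proof uses three standard devices. They are the resisting oracle \citep{ny}, the regularized maximum of convex functions \citep[see e.g.][]{az}, and the binary-tree factorization of prefix sums \citep[see e.g.][]{dw}.

Section~\ref{sec2} defines the class of rules. Section~\ref{sec3} gives the explicit stepsize. Section~\ref{sec4} states the lower bound, and Section~\ref{sec5} constructs the hard instance and proves it. Section~\ref{sec6} concludes, and the appendix contains an interpolation lemma.

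\textbf{Notation:} $\|\cdot\|$ is the norm of a Euclidean space or the induced operator norm. We write $\|\nabla^3 f\|$ for the Lipschitz constant of $\nabla^2f$, and $z_+=\max\{z,0\}$. Constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec2}

\begin{assum}\label{assum1}
The function $f$ is twice continuously differentiable, and
\begin{enumerate}
\item[(a)] $\mu I\preceq\nabla^2f(x)\preceq MI$ for all $x$, where $0<\mu\le M\le\infty$;
\item[(b)] $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.
\end{enumerate}
\end{assum}
The case $M=\infty$ is the setting of DAN. Let $x^\star$ be the minimizer, $f^\star=f(x^\star)$, and
\[
\chi=\frac{L\|\nabla f(x_0)\|}{\mu^2},\qquad \kappa=\frac M\mu,\qquad
\Gamma(\chi,\kappa)=\min\{\kappa^2,\chi^{1/2}\kappa^{3/4},\chi^{7/8}\}.
\]
The first term is the smallest for $\kappa\le\chi^{2/5}$, and the last for $\kappa\ge\chi^{1/2}$. Replacing $f(x)$ by $c_1f(c_2x)$ lets us give $\mu$ and $L$ any positive values without changing $\chi$ or $\kappa$.

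In DAN, set-consensus delivers all local gradients and Hessians to every node. The nodes thus hold a common iterate and perform
\begin{equation}\label{newton}
x_{k+1}=x_k+\alpha_k\mathbf n_k,\qquad \mathbf n_k=-\nabla^2f(x_k)^{-1}\nabla f(x_k),
\end{equation}
with $\alpha_k=\min\{1,\mu^2/(L\|\nabla f(x_k)\|)\}$. On $f(x)=\mu\|x\|^2/2$, each damped step reduces the gradient norm by exactly $\mu^2/L$. Hence the bound $O(\chi)$ cannot be improved for this stepsize.

\begin{defn}
A \emph{local rule} deterministically selects $\alpha_k\in[0,1]$ in \eqref{newton} from $p,\mu,L,M$, the points $x_0,\dots,x_k$, and the germs of the $f_i$ at these points. For $B\ge1$, the rule is \emph{$B$-stable} if, for every $f$ satisfying Assumption~\ref{assum1}, every $x_0$ and every $k$,
\[
f(x_k)-f^\star\le B\,(f(x_0)-f^\star)\qquad\text{or}\qquad\|\nabla f(x_k)\|\le B\,\|\nabla f(x_0)\|.
\]
\end{defn}

A germ determines the value and all existing derivatives at the point. Any local rule that stays in the initial sublevel set of $f$, or in that of $\|\nabla f\|$, is $1$-stable. In particular, DAN is $1$-stable.

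\section{A Closed-form Stepsize for DAN}\label{sec3}

Let $\lambda_k^2=-\nabla f(x_k)^\T\mathbf n_k$ be the squared Newton decrement. The usual cubic \citep{np} and quadratic upper bounds on $f$ suggest the stepsize
\begin{equation}\label{step}
\alpha_k=\max\bigg\{\min\Big\{1,\frac{\lambda_k}{\sqrt{L\|\mathbf n_k\|^3}}\Big\},\ \frac{\lambda_k^2}{M\|\mathbf n_k\|^2}\bigg\}\in(0,1]
\end{equation}
for $x_k\ne x^\star$. Each node can evaluate it from data that DAN already provides.

\begin{theo}\label{theo1}
Suppose that Assumption~\ref{assum1} holds and $\chi\ge4$. Under \eqref{newton} and \eqref{step}, $f(x_k)$ is nonincreasing. Moreover, there is
\[
k_1=O\big(\min\{\kappa^2\log\chi,\ \chi^{1/2}\kappa^{3/4},\ \chi^{7/8}\}\big)
\]
such that $\|\nabla f(x_k)\|\le(\mu^2/L)\,2^{-2^{k-k_1}}$ for all $k\ge k_1$.
\end{theo}

\begin{proof}
Scale so that $\mu=L=1$, and put $\Delta_k=f(x_k)-f^\star$. Then $\Delta_0\le\chi^2/2$ and $\|\mathbf n_k\|\le\lambda_k\le\|\nabla f(x_k)\|$. A stepsize $\alpha$ changes $f$ by at most
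\[
-\alpha\lambda_k^2+\min\big\{\tfrac12\alpha^2\lambda_k^2+\tfrac16\alpha^3\|\mathbf n_k\|^3,\ \tfrac12\kappa\alpha^2\|\mathbf n_k\|^2\big\}.
\]
This is at most $-\alpha\lambda_k^2/3$ for either entry of the maximum in \eqref{step}. Thus
\begin{equation}\label{decr}
\Delta_k-\Delta_{k+1}\ge\tfr13\max\big\{\min\{\lambda_k^2,\lambda_k^{3/2}\},\ \lambda_k^2/\kappa\big\}.
\end{equation}

Next, we bound $\lambda_k$ from below. Let $e$ be the unit vector from $x_k$ toward $x^\star$, and let $a=-\nabla f(x_k)^\T e$ and $h=e^\T\nabla^2f(x_k)e$. Then $a^2\le\lambda_k^2h$ and $\Delta_k\le a^2/2$. The function $t\mapsto f(x_k+te)$ has second derivative at least $h/2$ on $[0,h/2]$. If $h^2\ge4a$, its minimizer lies in this interval, and so $\Delta_k\le a^2/h\le\lambda_k^2$. Otherwise $a^{3/2}\le2\lambda_k^2$. We also have $\lambda_k^2\ge\|\nabla f(x_k)\|^2/\kappa$. Therefore,
\[
\lambda_k^2\ge\max\big\{\min\{\Delta_k,\Delta_k^{3/4}/2\},\ 2\Delta_k/\kappa\big\}.
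\]

While $\Delta_k\ge1/12$, it follows from \eqref{decr} that the gap decreases by at least a constant times $\max\{\Delta_k/\kappa^2,(\Delta_k/\kappa)^{3/4},\Delta_k^{9/16}\}$. Hence it is halved in $O(\Gamma(\sqrt{\Delta_k},\kappa))$ steps. Summing over the halvings shows that $\Delta_k\le1/12$ within the stated number of steps. At that point \eqref{decr} gives $\lambda_k\le1/2$. From then on $\alpha_k=1$ and $\|\nabla f(x_{k+1})\|\le\lambda_k^2/2\le\|\nabla f(x_k)\|^2/2$.
\end{proof}

\section{The Lower Bound}\label{sec4}

Our main result says that every local rule is either slow or unstable.

\begin{theo}\label{theo2}
There is an absolute constant $C$ with the following property. Fix a local rule, $\mu,L>0$, $M\in[\mu,\infty]$, $\chi\ge4$ and $B\ge1$, and let
\[
T_\star=\frac{\Gamma(\chi/B,\kappa/B)}{(\log_2\chi)^C}.
\]
There exist a dimension $p\le\chi^2$ and a function $f$ satisfying Assumption~\ref{assum1}, with $L\|\nabla f(0)\|/\mu^2=\chi$, such that the iterates for $f_i=f/n$ and $x_0=0$ satisfy at least one of the following.
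\begin{enumerate}
\item[(a)] $\|\nabla f(x_k)\|\ge\frac12\|\nabla f(x_0)\|$ for all $k\le T_\star$.
\item[(b)] For some $k$, both $f(x_k)-f^\star>B(f(x_0)-f^\star)$ and $\|\nabla f(x_k)\|>B\|\nabla f(x_0)\|$.
\end{enumerate}
In particular, (a) holds if the rule is $B$-stable.
\end{theo}

\begin{remark}[Optimality]
Fix $B$, and count the iterations needed to reach $\|\nabla f\|\le\mu^2/L$, which is where DAN leaves its damped phase. By Theorems~\ref{theo1} and~\ref{theo2}, the best dimension-independent guarantee of a $B$-stable local rule is $\Gamma(\chi,\kappa)$, up to powers of $\log\chi$. For $M=\infty$, the exponent of DAN can therefore be lowered from $1$ to $7/8$ and no further within this class. The exponent remains $7/8$ if $B=\chi^{o(1)}$.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{theo2} does not cover evaluations at trial points, stepsizes outside $[0,1]$, randomized rules, or fixed dimension. It also does not cover modified directions, such as those of DAN-LA \citep{zyb}.
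\end{remark}

\section{The Hard Instance}\label{sec5}

The instance has one main variable $u$, along which it slopes downward, and many lateral variables $v$. It contains convex terms that we call \emph{units}. When a unit of stiffness $m$ is active, a Newton step that makes progress $S$ must also move about $S\sqrt m$ in the lateral space of that unit. After a long step, the adversary uses the newly crossed territory to activate a unit of stiffness $2m$. Once the stiffest unit is active, the lateral move is long enough to conceal a rise in $f$ that outweighs the progress.

\subsection{Parameters and Units}

Let $X=2^J$ with $J$ larger than an absolute constant. Let $m_\star$ be a power of two with $J^3\le m_\star\le\sqrt X$. Let $w$ be the least power of two such that
\begin{equation}\label{w}
w\ge X/m_\star^2\qquad\text{and}\qquad w^2\ge X/m_\star^{3/2}.
\end{equation}
Set
\[
s_\star=X/m_\star,\qquad T=\lfloor X/(4w)\rfloor,\qquad K=16J^2,\qquad G=J^7X.
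\]
Then $1\le w\le s_\star$, $m_\star\le s_\star$ and $m_\star\le w^4$. We write $a\lesssim b$ if $a\le J^{C'}b$ for an absolute constant $C'$. None of these constants depends on the rule.

Each unit $a$ has a \emph{stiffness} $m_a$, and we put $\theta_a=m_a^{-1/2}$. It also has a convex profile $\psi_a\ge0$ with $\psi_a(0)=\psi_a'(0)=0$ and $|\psi_a'|\le\bar t_a$. There are two kinds of units.
\begin{itemize}
\item For each $P\in\{w,2w,4w,\dots,2s_\star\}$ and $m\in\{1,2,4,\dots,m_\star\}$, there is an \emph{ordinary unit} $a=(P,m)$ with
\[
m_a=m,\quad W_a=K(P+m),\quad\psi_a''(\rho)=m\operatorname{dist}\big(\rho/W_a,\R\setminus(0,4)\big),\quad\bar t_a=4mW_a.
\]
\item There are two \emph{roots} $\ro$ and $\rr$, with stiffness $1$, profile $\phi_X$ and $\bar t_a=2X$. Here $\phi_W$ is defined by $\phi_W(0)=\phi_W'(0)=0$ and $\phi_W''(\rho)=\min\{1,W^2/\rho^2\}$.
\end{itemize}
There are at most $J^2$ units. Each $\psi_a''$ is $1$-Lipschitz and at most $2m_a$. Moreover,
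\begin{equation}\label{tbar}
W_a\le3Ks_\star\le X/2,\qquad\bar t\triangleq\sum\nolimits_a\bar t_a=O(J^4X),\qquad K\bar t/G=O(1/J).
\end{equation}

A \emph{block} is the space $\R^X$ with the Euclidean norm
\[
\|v\|^2=\frac1{J+1}\sum_D\Big(\sum_{j\in D}v_j\Big)^2,
\]
where $D$ ranges over all dyadic subintervals of $\{1,\dots,X\}$. Its standard basis vectors have norm one. Every interval $I$ is a disjoint union of at most $2J$ dyadic intervals, so
\begin{equation}\label{tree}
\Big|\sum\nolimits_{j\in I}v_j\Big|\le2J\|v\|.
\end{equation}
The lateral space of $\ro$ is $\R$, with coordinate $v_\ro$. For any other unit $a$, it is an orthogonal sum of blocks numbered $0,\dots,m_a$. We write $x=(u,v)$, where $u\in\R$ and $v$ lies in the orthogonal sum of all lateral spaces. This space has dimension at most $X^2$, and we identify it isometrically with $\R^p$.

\subsection{The Adversary}

At each iterate, every unit has a \emph{heading} $d_a$, which is a basis vector of its lateral space. Initially this is the first basis vector of block $0$. The heading of $\ro$ is always $1$. Near the current iterate, the adversary presents the function
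\begin{equation}\label{model}
F=G\sigma+\sum\nolimits_a\psi_a(\rho_a),\qquad
\sigma=u+\frac{\|v\|^2}{2G}+A(v),\qquad\rho_a=\sigma-\omega+\tau_a(v).
\end{equation}
Here $A$ is affine, $\omega$ is constant, and $\tau_a$ is affine with gradient $\theta_ad_a$. Initially $A=\omega=0$ and $\tau_a(0)=0$. We call $\rho_a$ the \emph{depth} of $a$. An ordinary unit is \emph{active} if $\rho_a\ge W_a$.

The \emph{size} of step $k$ is $S_k=-\langle\nabla\sigma(x_k),x_{k+1}-x_k\rangle$, and $\Sigma_k=\sum_{j<k}S_j$. We show below that the lateral displacement of the step is $\sum_a\ell_ad_a$ with all $\ell_a\ge0$. After the step, and before presenting \eqref{model} at $x_{k+1}$, the adversary may perform three operations.
\begin{itemize}
\item A \emph{turn} of $b$ replaces $d_b$ by the first unused basis vector of block $\lfloor m_b\Sigma_k/X\rfloor$. It changes $\nabla\tau_b$ accordingly and keeps the value $\tau_b(x_{k+1})$.
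\item A \emph{pump} of $b=(P,m)$ adds $KP$ to $\tau_b$.
\item A \emph{lift} adds $E_k\triangleq\sigma(x_{k+1})-\sigma(x_k)+S_k$ to $\omega$.
\end{itemize}
Each operation also updates $A$, as described below, and $\sigma(x_{k+1})$ refers to the updated $A$. Each operation has a \emph{carrier}, namely the unit whose lateral displacement conceals it. The operations are selected as follows.
\begin{enumerate}
\item[(i)] If $\ell_\rr>s_\star$, turn $\rr$ and lift, both with carrier $\rr$.
\item[(ii)] If $\ell_\rr\le s_\star$ and $S_k\le w$, do nothing.
\item[(iii)] Otherwise, take $P$ with $P<S_k\le2P$. Let $m$ be least such that $(P,m)$ is not active at $x_k$.
\begin{itemize}
\item If $m=1$, pump $(P,1)$ with carrier $\ro$.
\item If $m\ge2$, turn $(P,1),(P,2),\dots,(P,m)$, and pump $(P,m)$ with carrier $(P,m/2)$.
\item If there is no such $m$, turn $(P,1),\dots,(P,m_\star)$, and lift with carrier $(P,m_\star)$.
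\end{itemize}
The carrier of a turn of $(P,m')$ is $(P,\max\{1,m'/2\})$.
\end{enumerate}
Thus an ordinary carrier is always active, and any carrier other than $\ro$ is itself turned at the same step. The game stops at the first index $N$ with $N=T$ or $\Sigma_N>X$.

To define the updates of $A$, we group the operations with carrier $c\ne\ro$ into \emph{chains}. Each chain has two weights $\eta$ and $\varepsilon$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Chain & Operations & $\eta$ & $\varepsilon$\\
\midrule
Turn chain $(b,e)$ & Turns of $b$ whose old or new heading is in block $e$ & $4\theta_b$ & $2\eta\bar t_b/G$\\
Pump chain & Pumps of a given $b$ while $c$ moves in a given block & $20K\theta_c$ & $2\eta\bar t_b/G$\\
Lift chain & Lifts while a given $c$ moves in a given block & $100\theta_c$ & $40\theta_c$\\
\bottomrule
\end{tabular}
\end{center}
A turn belongs to at most two chains. Suppose that the $i$-th operation of a chain occurs at step $k$, and put $y_i=x_{k+1}$ and $l_i=\ell_c$. We use two linear functionals.
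\begin{itemize}
\item Consider the headings that the carrier has used since the previous operation of the chain, or since the start if $i=1$. Let $\xi_i$ be the sum of the coordinates of those that lie in the block in which the carrier moved at step $k$.
\item In the turn chain $(b,e)$, let $z_i$ be the coordinate of the heading of $b$ after the $i$-th operation if that heading is in block $e$, and zero otherwise. Define $z_0$ in the same way from the initial heading. In the other chains, let all $z_i$ be zero.
\end{itemize}
After $i$ operations, the chain contributes $\varepsilon A_i$ to $A$, where
\begin{equation}\label{Ai}
A_0=0,\qquad A_i(x)=A_{i-1}(x)+(\xi_i+z_{i-1}+z_i)(x-y_i)+l_i/2.
\end{equation}

Finally, consider a pump of $b=(P,1)$, during which $v_\ro$ moves from $y$ to $y+\ell_\ro$. Fix a smooth nondecreasing function $\zeta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\hat\zeta$ vanish on $(-\infty,0]$ and satisfy $\hat\zeta''=|\zeta''|$. Define
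\begin{equation}\label{line}
\Lambda^\ro=KP\,\zeta\Big(\frac{v_\ro-y}{\ell_\ro}\Big),\qquad
A^\ro=\frac{2\bar t_b}{G}KP\,\hat\zeta\Big(\frac{v_\ro-y}{\ell_\ro}\Big).
\end{equation}
The pump adds to $A$ the affine function that agrees with $A^\ro$ for $v_\ro\ge y+\ell_\ro$. All updates depend only on steps already taken.

\subsection{Analysis}

\begin{proof}[Proof of Theorem \ref{theo2}]
We first analyze the game. We then show that all answers come from one convex function, and finally rescale it.

\textbf{Step 1: the Newton step.}
We prove the following invariant by induction, together with $S_k\ge0$ and $\ell_a\ge0$:
\begin{equation}\label{inv}
-\Sigma_k\le\rho_\ro(x_k)=\rho_\rr(x_k)\le0,\qquad\rho_a(x_k)\le2W_a\ \text{ for ordinary }a.
\end{equation}
Suppose that it holds at some $k<N$. At $x_k$, let $t_a=\psi_a'(\rho_a)$, $h_a=\psi_a''(\rho_a)$ and $q=1+\sum_at_a/G\in[\frac12,\frac32]$. With $\Pi$ the projection onto $v$, we have $\nabla\rho_a=\nabla\sigma+\theta_ad_a$ and
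\[
\nabla F=G\nabla\sigma+\sum\nolimits_at_a\nabla\rho_a,\qquad
\nabla^2F=\sum\nolimits_ah_a\nabla\rho_a\nabla\rho_a^\T+q\Pi\succ0.
\]
Let $\delta=-\langle\nabla\sigma,\mathbf n_k\rangle$, so that $S_k=\alpha_k\delta$. The $u$-component of the Newton equation gives $\sum_a(t_a+h_a\langle\nabla\rho_a,\mathbf n_k\rangle)=-G$. All multiples of $\nabla\sigma$ then cancel, and what remains gives $\Pi\mathbf n_k=\sum_a\nu_ad_a$ with
\begin{equation}\label{nu}
\nu_a=\frac{\theta_a(h_a\delta-t_a)}{q+h_a\theta_a^2},\qquad\sum\nolimits_a\frac{q\nu_a}{\theta_a}=G.
\end{equation}
Hence $\delta\ge(G-\bar t)/\sum_ah_a\ge J^5s_\star/4$, which exceeds every $2W_a$.

For an ordinary unit, \eqref{inv} gives $h_a=m_a(\rho_a)_+/W_a$ and $0\le t_a\le h_aW_a\le h_a\delta/2$. For a root, $h_a=1$ and $t_a=\rho_a\le0$. Since $\ell_a=\alpha_k\nu_a$, we obtain
\begin{equation}\label{ell}
\begin{gathered}
0\le\theta_a\ell_a\le\tfrac45S_k\ \ (a\text{ ordinary}),\qquad\theta_a\ell_a\ge\tfrac15S_k\ \ (a\text{ active}),\\
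\ell_\ro=\ell_\rr=\frac{S_k-\alpha_k\rho_\rr}{1+q}\ge\tfrac25S_k,\qquad\sum\nolimits_a\ell_a/\theta_a\le2\alpha_kG.
\end{gathered}
\end{equation}
In particular, $S_k\le5G$. In case (iii) we have $S_k\le\frac52s_\star$, so the required $P$ exists.

The quantity $E_k$ is the linearization error of $\sigma$. It is the sum of the following nonnegative terms.
\begin{itemize}
\item The quadratic contributes $\sum_a\ell_a^2/(2G)\le\alpha_k\max_a\theta_a\ell_a\le\frac52\alpha_k\ell_\rr$. In cases (ii) and (iii), this is at most $\frac52s_\star S_k/\delta=O(S_k/J^5)$.
\item A chain with an operation at step $k$ contributes $\varepsilon\ell_c/2$, and a pump carried by $\ro$ contributes $O(K\bar t_bP/G)$. By \eqref{tbar} and \eqref{ell}, all turns and pumps together contribute $O(\ell_\rr/J)$ in case (i) and $O(S_k/J)$ in case (iii). A lift contributes $20\theta_c\ell_c$.
\end{itemize}
Consequently,
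\begin{equation}\label{E}
0\le E_k\le S_k/10\ \text{ without a lift},\qquad4S_k\le E_k\le25\theta_c\ell_c\ \text{ with a lift}.
\end{equation}
Let $E_k'=0$ if there is a lift, and $E_k'=E_k$ otherwise. Then
\begin{equation}\label{depth}
\rho_a(x_{k+1})=\rho_a(x_k)-S_k+\theta_a\ell_a+E_k'+KP\cdot\mathbf 1\{a\text{ is pumped}\}.
\end{equation}
Apart from a pump, an ordinary depth therefore falls by an amount in $[S_k/10,S_k]$. A pump occurs only when $\rho_a<W_a$, and $KP\le W_a$. The new root depth is $(1-\frac{\alpha_k}{1+q})\rho_\rr-\frac q{1+q}S_k+E_k'\le0$, and it is at least $\rho_\rr-S_k$. This proves \eqref{inv}. Summing \eqref{depth} also shows that each root travels a total distance of at most $\Sigma_N\le X+5G$.

\textbf{Step 2: an early stop implies a large value.}
Suppose that $\Sigma_N>X$. If $b=(P,m)$ is pumped $n_b$ times, then $n_bKP-\Sigma_N\le\rho_b(x_N)\le2W_b\le\Sigma_N$. Each of these steps has size at most $2P$. The steps with a pump thus have total size at most $4J^2\Sigma_N/K=\Sigma_N/4$. The steps in case (ii) have total size at most $Tw\le\Sigma_N/4$. All other steps contain a lift, so \eqref{E} yields $\sigma(x_N)\ge-\Sigma_N+4\cdot\Sigma_N/2>X$. Since $\psi_a\ge0$, we conclude that
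\begin{equation}\label{dich}
N=T\qquad\text{or}\qquad F(x_N)>GX.
\end{equation}

\textbf{Step 3: global extensions of $A$, $\omega$ and $\tau_a$.}
Write the share of a chain in $\tau_b$ or $\omega$, after $i$ operations, as $\eta\Lambda_i$. For a pump or lift chain, $\eta\Lambda_i$ is the sum of its first $i$ increments. For the turn chain $(b,e)$, $\Lambda_i$ is affine, with $\Lambda_0(0)=0$ and $\Lambda_i(y_i)=\Lambda_{i-1}(y_i)$. Its gradient is $d_b/4$ while $d_b$ is in block $e$, and zero otherwise. By \eqref{ell} and \eqref{E}, every chain satisfies
\begin{equation}\label{hyp}
|\Lambda_i(y_i)-\Lambda_{i-1}(y_i)|\le l_i/4,\qquad l_i\ge s\triangleq P\sqrt m/5.
\end{equation}
Here $(P,m)$ is the carrier, with the convention $(P,m)=(s_\star,1)$ for $\rr$.

Lemma~\ref{lem} in the appendix now provides smooth functions $\widehat A,\widehat\Lambda$ for each chain. They agree with the current $A_i,\Lambda_i$ near every iterate, and $\widehat A\pm\widehat\Lambda$ are convex. We redefine $A$ as the sum of all terms $\varepsilon\widehat A$ and $A^\ro$. We redefine $\omega$ and $\tau_b$ for $b\ne\ro$ as the sums of their terms $\eta\widehat\Lambda$ and $\Lambda^\ro$, and we let $\tau_\ro=v_\ro$. These functions reproduce all answers of the adversary.

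To bound their derivatives, call a \emph{family} all chains of one kind that have the same carrier and modify the same $\tau_b$ or $\omega$. There are $O(J^2)$ families, each with at most $2m+1$ chains. We claim that each chain involves at most four blocks, and that each block is involved in at most four chains of a family. This is clear for pump and lift chains. It is also clear for turns of units of stiffness $1$, which have only two blocks.

It remains to consider turns of $b$ with carrier $c\ne b$. Recall that $c$ turns whenever $b$ does, and that block numbers never decrease. During all operations of the chain $(b,e)$ other than the first and last, $c$ moves in its block $\lfloor e/2\rfloor$. So the chain involves at most three blocks of $c$ and one of $b$. Conversely, the turns of $b$ during which $c$ moves in block $e'$ are consecutive, and all but the last lead to block $2e'$ or $2e'+1$ of $b$. They therefore belong to at most four chains. This proves the claim.

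Blocks are orthogonal. Hence summing over a family multiplies the gradient bound of Lemma~\ref{lem} by $O(\sqrt m)$, and its higher-order bounds by $O(1)$. Since $\eta\lesssim m^{-1/2}$, each of the family sums $g=\eta\sum\widehat A$ and $g=\eta\sum\widehat\Lambda$ satisfies
\begin{equation}\label{fam}
\|\nabla g\|\lesssim1,\qquad\|\nabla^2g\|\lesssim\frac1{Pm},\qquad\|\nabla^3g\|\lesssim\frac1{P^2m^{3/2}}.
\end{equation}
Let $\beta=m(P+m)$ for a family that modifies an ordinary unit. Let $\beta=X$ for lifts and for turns of $\rr$. Then $\varepsilon\lesssim\eta\beta/X$ and $\beta\lesssim X$. Moreover, $\bar t_b\lesssim\beta$ if the family modifies $\tau_b$. The parameters were chosen so that
\begin{equation}\label{key}
\frac\beta{Pm}\le2m_\star,\qquad\frac\beta{P^2m^{3/2}}\le2.
\end{equation}
For $\beta=m(P+m)$, this follows from $m\le m_\star\le P^4$. For lifts carried by $(P,m_\star)$, it follows from \eqref{w}. For the carrier $\rr$, it follows from $X/s_\star=m_\star\le s_\star$.

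The terms \eqref{line} for a given $b=(P,1)$ obey the same estimates with $m=1$. Indeed, they are nonaffine only on disjoint intervals of $v_\ro$, and $\ell_\ro\ge2P/5$. Only the slopes of the $A^\ro$ accumulate, and their total is $\lesssim\sum_kS_k/G\lesssim1$. Combining \eqref{fam} and \eqref{key}, we obtain everywhere
\begin{equation}\label{der}
\begin{gathered}
\|\nabla g\|\lesssim1,\quad\|\nabla^2g\|\lesssim m_\star/X,\quad\|\nabla^3g\|\lesssim1/X\qquad(g=A,\omega),\\
\|\nabla\tau_a\|\lesssim1,\quad m_a\|\nabla^2\tau_a\|\lesssim1,\quad\bar t_a\|\nabla^2\tau_a\|\lesssim m_\star,\quad\bar t_a\|\nabla^3\tau_a\|\lesssim1.
\end{gathered}
\end{equation}

\textbf{Step 4: the iterates are bounded.}
A unit of stiffness $1$ travels at most $\Sigma_N\lesssim X$. Consider a unit $a$ of stiffness $m\ge2$, and the steps at which it moves in block $e$. These steps satisfy $\lfloor m\Sigma_k/X\rfloor\ge e$.
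\begin{itemize}
\item Those with equality have total size at most $X/m$, apart from the last one.
\item Among those with strict inequality, only the last can contain a turn of $a$, and hence a pump of $a$. The unit moves only while $\rho_a\in(0,2W_a]$, and its depth falls by at least $S_k/10$ at each step. So, apart from the last one, they have total size at most $20W_a$.
\end{itemize}
By \eqref{ell}, $\ell_a\le\min\{S_k\sqrt m,2G/\sqrt m\}$. The distance traveled in the block is therefore at most $\sqrt m(X/m+20W_a)+4G/\sqrt m\lesssim X/\sqrt m$. Since the $m+1$ blocks are orthogonal, $\|v\|\lesssim X$ at all iterates.

Also, $|\sigma|\lesssim X$ at the iterates by \eqref{E}. Using $A(0)=0$, \eqref{model} and \eqref{der}, we get $|u|\lesssim X$. Thus there is $R$ with $X\le R\lesssim X$ and $\|x_k\|<R$ for all $k\le N$.

\textbf{Step 5: convexity and smoothness.}
Replace $\|v\|^2/(2G)$ in \eqref{model} by $Q(v)=\phi_{2R}(\|v\|)/G$. Add to $F$ the term $U(x)=U_0(\|x\|)$, where $U_0(0)=U_0'(0)=0$ and $U_0''(r)=\min\{1,(r-R)_+/R\}$. Neither change affects the ball $\|x\|\le R$. Both $Q$ and $U$ are convex, and $Q$ satisfies the first line of \eqref{der}. The second and third derivatives of $U$ are $O(1)$, and $\nabla^2U\succeq I/4$ for $\|x\|\ge2R$.

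At any point, with $t_a=\psi_a'(\rho_a)$ and $t=\sum_at_a$,
\[
\nabla^2F=\sum_a\psi_a''\nabla\rho_a\nabla\rho_a^\T+(G+t)\nabla^2Q+\nabla^2U+\Big[(G+t)\nabla^2A-t\nabla^2\omega+\sum_at_a\nabla^2\tau_a\Big].
\]
We have $G+t\ge G/2$. For turn and pump chains $\varepsilon G/2=\eta\bar t_b$, and for lift chains $\varepsilon G/2\ge\eta\bar t$. Since $\widehat A\pm\widehat\Lambda$ are convex, each chain contributes a positive semidefinite term to the bracket. The same holds for each pair \eqref{line}.

On $\|x\|\le2R$, we have $\nabla^2Q=\Pi/G$. We also have $|\rho_\ro|\lesssim X$ there, and so $\psi_\ro''\gtrsim1$. Since $\partial_u\rho_\ro=1$ and $\|\nabla\rho_\ro\|\lesssim1$, the matrix $\psi_\ro''\nabla\rho_\ro\nabla\rho_\ro^\T+\Pi/2$ has least eigenvalue $\gtrsim1$. Therefore, $F$ is globally $\mu_0$-strongly convex, where $\mu_0=J^{-C_1}$ for an absolute constant $C_1>0$.

The chain rule gives
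\begin{align*}
\|\nabla^2(\psi_a\circ\rho_a)\|&\le2m_a\|\nabla\rho_a\|^2+\bar t_a\|\nabla^2\rho_a\|,\\
\|\nabla^3(\psi_a\circ\rho_a)\|&\le\|\nabla\rho_a\|^3+6m_a\|\nabla\rho_a\|\|\nabla^2\rho_a\|+\bar t_a\|\nabla^3\rho_a\|.
\end{align*}
Together with \eqref{der} and $m_\star^2\le X$, these imply $\|\nabla^2F\|\lesssim m_\star$ and $\|\nabla^3F\|\lesssim1$. Finally,
\begin{equation}\label{grad}
F(0)=0,\qquad\|\nabla F(0)\|=G,\qquad\partial_uF(x_k)=G+t\ge G/2\quad(k\le N).
\end{equation}

\textbf{Step 6: amplification and scaling.}
Let $B'=3BG/(\mu_0X)$, so that $3B\le B'\lesssim B$. Define $f=\Phi\circ F$, where
\[
\Phi(0)=0,\qquad\Phi'(z)=1+B'\zeta\big(z/(GX)\big).
\]
Then $f$ is $\mu_0$-strongly convex and $\|\nabla f(0)\|=G$. Wherever $\Phi''(F)\ne0$, we have $F\le GX$, hence $\|x\|\lesssim X$ and $\|\nabla F\|\lesssim X$. Since $\Phi'\lesssim B$, $\Phi''\lesssim B/X^2$ and $|\Phi'''|\lesssim B/X^4$, it follows that $\|\nabla^2f\|\lesssim Bm_\star$ and $\|\nabla^3f\|\lesssim B$. Thus there is an absolute constant $C_2$ with the following property. Whenever
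\begin{equation}\label{fit}
BXJ^{C_2}\le\chi\qquad\text{and}\qquad Bm_\star J^{C_2}\le\kappa,
\end{equation}
the function $f$ satisfies Assumption~\ref{assum1} with constants $(\mu_0,\chi\mu_0^2/G,\kappa\mu_0)$ in place of $(\mu,L,M)$. A scaling converts these into the prescribed constants.

Both $\Phi$ and the scaling are fixed before the game. By the Sherman--Morrison formula, the Newton direction of $f$ is that of $F$ multiplied by
\[
\big(1+(\Phi''/\Phi')\,\nabla F^\T(\nabla^2F)^{-1}\nabla F\big)^{-1}\in(0,1].
\]
The given rule for $f$ therefore induces a local rule for $F$, and we let the adversary play against that rule.

If $N=T$, then \eqref{grad} and $\Phi'\ge1$ give $\|\nabla f(x_k)\|\ge G/2$ for all $k\le T$. Otherwise, \eqref{dich} and \eqref{grad} give
\[
\|\nabla f(x_N)\|\ge B'G/2>BG,\qquad f(x_N)-f^\star\ge B'GX/3=BG^2/\mu_0>B(f(0)-f^\star),
\]
which is (b).

It remains to choose the parameters. If $T_\star<1$, a one-dimensional quadratic satisfies (a). Otherwise, put $Z=B(\log_2\chi)^{C_2}$. Let $X$ and $m_\star$ be the largest powers of two with $X\le\chi/Z$ and $m_\star\le\min\{\sqrt X,\kappa/Z\}$, so that \eqref{fit} holds. The inequality $T_\star\ge1$ implies $\chi/B\ge(\log_2\chi)^C$ and $\kappa/B\ge(\log_2\chi)^{C/2}$. For large $C$, this makes $J$ sufficiently large and $m_\star\ge J^3$. It also gives
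\[
\frac X{4w}\ge\frac18\min\{m_\star^2,X^{1/2}m_\star^{3/4}\}\ge\frac{\Gamma(\chi/Z,\kappa/Z)}{64}\ge T_\star .
\]
Hence $T\ge\lfloor T_\star\rfloor$, and the case $N=T$ yields (a).
\end{proof}

\begin{remark}[The exponent $7/8$]
The construction has two competing requirements. Raising the stiffness through steps of size $w$ requires $m_\star\le w^4$. Concealing a lift at that stiffness requires $X\le w^2m_\star^{3/2}$. Together they allow $X\approx w^8$, which gives $X/w\approx X^{7/8}$ iterations.
\end{remark}

\section{Conclusion}\label{sec6}

For stable deterministic local rules with stepsizes in $[0,1]$, we have determined the optimal dimension-independent length of the damped Newton phase up to logarithmic factors. Within this class, the $O(\chi)$ phase of DAN can be shortened to $O(\chi^{7/8})$ without extra communication, and no smaller exponent is possible when the Hessian is unbounded. Whether the same bound holds for randomized rules, or for rules with arbitrarily large excursions, remains open.

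\appendix
\section{Technical Lemma}

Consider a chain with $r\le T$ operations. We say that an iterate, and the step that leaves it, are in \emph{phase} $i$ if exactly $i$ operations of the chain precede that iterate. Thus $y_i$ is the first iterate of phase $i$.

\begin{lemma}\label{lem}
Suppose that the chain satisfies \eqref{hyp} and involves at most four blocks. Then there are smooth functions $\widehat A,\widehat\Lambda$, depending only on these blocks, such that
\begin{enumerate}
\item[(a)] $\widehat A+\widehat\Lambda$ and $\widehat A-\widehat\Lambda$ are convex;
\item[(b)] $\widehat A=A_i$ and $\widehat\Lambda=\Lambda_i$ near every iterate of phase $i$;
\item[(c)] their derivatives of order $j=1,2,3$ have norm $\lesssim s^{1-j}$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
For the turn chain $(b,e)$, define the \emph{travel} of a step as the distance moved in block $e$ of $b$. For other chains, define it to be zero. The functional $z_h$ changes only during steps of phase $h$, where it increases by the travel. The functional $\xi_h$ is nondecreasing along the iterates and increases by $l_h$ in the step that ends at $y_h$. It is constant afterwards, because the carrier turns.

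Let $x$ be an iterate of phase $i$. By \eqref{Ai},
\begin{align*}
(A_h-A_{h-1})(x)&=l_h/2+(\text{travel in phase $h$ before }x)&&\text{for }1\le h\le i,\\
(A_h-A_{h-1})(x)&\le-l_h/2-(\text{travel in phase $h-1$ after }x)&&\text{for }h>i.
\end{align*}
Fix $j\ne i$, and let $l$ be the sum of the $l_h$ with $\min\{i,j\}<h\le\max\{i,j\}$. Let $D$ be the travel from $y_{j+1}$ to $x$ if $j<i$, and from $x$ to $y_j$ if $j>i$. Summing the relations above gives $(A_i-A_j)(x)\ge l/2+D$.

Along the same part of the path, compare the function $\Lambda_h$ of the current phase with $\Lambda_j$. Their gradients have norm at most $1/4$ and lie in the block that defines the travel. So a step changes their difference by at most half its travel. By \eqref{hyp}, the $h$-th operation changes it by at most $l_h/4$. The difference vanishes in phase $j$, and hence $|(\Lambda_i-\Lambda_j)(x)|\le l/4+D/2$. Therefore,
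\begin{equation}\label{margin}
(A_i\pm\Lambda_i)(x)\ge(A_j\pm\Lambda_j)(x)+s/4\qquad\text{for all }j\ne i.
\end{equation}

Within a block, headings are used in consecutive order. Hence each of $\xi_1+\dots+\xi_i$, $z_0+\dots+z_{i-1}$ and $z_1+\dots+z_i$ is, in every block, a sum of coordinates over an interval. By \eqref{tree}, $\|\nabla(A_i\pm\Lambda_i)\|\le g$ for some $g=O(J)$.

Fix a smooth even convex function $\varphi$ with $\varphi(z)=|z|/2$ for $|z|\ge1$. Let $\gamma=s/(8J)$ and
\[
\mathcal M(a,b)=\frac{a+b}2+\gamma\,\varphi\Big(\frac{a-b}\gamma\Big).
\]
This function is convex and nondecreasing in each argument, and its two partial derivatives sum to one. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\gamma$, and it equals the maximum when $|a-b|\ge\gamma$.

For each sign, combine the $r+1\le2^J$ affine functions $A_i\pm\Lambda_i$ by applying $\mathcal M$ along a binary tree of depth at most $J$. Call the resulting convex function $H_\pm$. Since $J\gamma<s/4$, \eqref{margin} shows that $H_\pm=A_i\pm\Lambda_i$ near every iterate of phase $i$.

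Each level of the tree preserves the gradient bound $g$. It adds $O(g^2/\gamma)$ to the bound on the second derivative, and hence $O(Jg^3/\gamma^2)$ to the bound on the third. Thus $\widehat A=(H_++H_-)/2$ and $\widehat\Lambda=(H_+-H_-)/2$ have the required properties.
\end{proof}

\end{document}
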